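# Adam for Stochastic Dynamic Systems: Optimal Tracking and the Sharp Hyperparameter Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Adam as a tracking algorithm for nonlinear stochastic systems with drifting parameters and nonstationary, dependent data. Under a conditional excitation condition, Zheng, Jin and Guo recently bounded its tracking error when the stepsize $\alpha$ and the momentum parameters satisfy $\beta_1=O(\sqrt\alpha)$ and $1-\beta_2=O(\alpha^2)$. For noise level $C_w$ and drift level $C_\Delta$, their bound is at best of order $C_wC_\Delta^{1/2}$. Under weaker assumptions, which allow unbounded noise, we prove the steady-state mean-square bound $O(\alpha C_w^2+C_\Delta^2/\alpha^2)$ throughout the range $1-\beta_2\lesssim\alpha\lesssim1-\beta_1$, with constants independent of the hyperparameters. Every $\beta_1\in[0,1)$ is admitted, and for slow drift the minimax rate $(C_w^2C_\Delta)^{2/3}$ is attained. We also prove that both ends of this range are necessary in order, even for noise-free, persistently excited linear regression. In particular, it is not enough for $\alpha$ and $1-\beta_2$ to be small: their ratio must be controlled. The same analysis improves the prediction bound that holds without excitation.

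## I. Introduction

Adam [1] combines a moving average of the gradients with a coordinatewise scaling computed from their squares. It has a stepsize $\alpha$ and momentum parameters $\beta_1,\beta_2$. Throughout, we write $\delta_1=1-\beta_1$ and $\delta_2=1-\beta_2$.

Much of its theory concerns a fixed minimizer. Reddi et al. [2] constructed convex problems on which Adam fails; see also [3]. Zhang et al. [4] proved convergence on a fixed finite sum, up to a neighborhood in the non-realizable case, once $\beta_2$ exceeds a problem-dependent threshold. For strongly convex problems with i.i.d. data and large mini-batches, Dereich et al. [5] obtained error bounds that vanish as the stepsize and $\delta_2$ tend to zero, with no relation between the two.

For time-varying parameters, Guo [6], [7] developed a stability theory based on conditional excitation (CE), which needs neither independence nor stationarity. For strongly convex objectives, Cutler et al. [8] bounded the tracking error of stochastic gradient descent by $O(\alpha C_w^2+C_\Delta^2/\alpha^2)$. Sahu et al. [9] treated heavy-ball momentum under a restriction that reads $\alpha=O(\delta_1)$ in our normalization. Jin et al. [10] proved tracking bounds under CE for momentum LMS, with momentum at most of the order of the stepsize.

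We know of two tracking analyses of Adam itself. Sahu et al. [11] give expected and high-probability bounds for a version with Euclidean projection. They assume that the *preconditioned* mean gradient is strongly monotone at every step, which CE does not imply. Their high-probability bound also contains a term proportional to $\beta_1^2$ that does not vanish with the stepsize, the noise or the drift. The closest work is that of Zheng, Jin and Guo [12], whose framework we adopt. Under CE, their Theorem 1 bounds the steady-state mean-square error by
$$
O\Big(\frac{(\alpha^2+\beta_1^2\delta_1^2+\delta_2)^{3/2}}{\alpha\delta_1}+\frac{(\alpha^2+\beta_1^2)\delta_1C_w^2}{\alpha}+\frac{C_\Delta}{\alpha\delta_1}\Big),\tag{1}
$$
in an admissible range that requires $\beta_1=O(\sqrt\alpha)$ and $\delta_2=O(\alpha^2)$.

This leaves open whether the momentum must be small, whether $\beta_2$ must be tied to the stepsize, and whether (1) has the right order. We answer these questions as follows.

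1. *First,* we prove the bound $O(\alpha C_w^2+C_\Delta^2/\alpha^2)$ whenever $\alpha\le c_1\delta_1$ and $\delta_2\le c_2\alpha$, for explicit constants $c_1,c_2$. The bound does not depend on $\beta_1$ or $\beta_2$, allows unbounded noise, and is minimax optimal after tuning. The main new tool is a bounded random weight that compensates for increases in Adam's scaling matrix.
2. *Second,* we prove that neither restriction can be relaxed in order. The worst-case error vanishes on every class of constant-parameter systems if and only if $\delta_2/\alpha\to0$ and $\alpha/\delta_1\to0$.
3. *Third,* we improve the prediction bound of [12] and remove its restriction on the hyperparameters.

Section II describes the model and the algorithm. Section III states the results, Section IV proves them, and Section V concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\|x\|_Q^2=x^{\mathrm T}Qx$, and $t_+=\max\{t,0\}$. The coordinate vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $\odot$ is the entrywise product. Square roots of vectors are entrywise. Constants in $O(\cdot)$ in our results never depend on time, $\alpha$, $\beta_1$, $\beta_2$, $C_w$ or $C_\Delta$.

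## II. Problem formulation and algorithm

### A. Problem formulation

As in [12], scalar observations are generated by
$$
y_{k+1}=G_k(\phi_k,\theta_k,\varepsilon_{k+1}),\qquad k\ge0,
$$
with regressor $\phi_k$, noise $\varepsilon_{k+1}$ and unknown parameter $\theta_k\in\mathbb R^d$. Put $\Delta_{k+1}=\theta_{k+1}-\theta_k$ and $\mathcal F_k=\sigma\{y_i,\phi_i,\theta_i:i\le k\}$.

A predictor $f_k(\phi_k,\vartheta)$ and a loss $\mathcal L(y,\hat y)\ge0$ are given. Fix measurable selections of the Clarke subdifferentials,
$$
\ell_{k+1}(\vartheta)\in\partial_{\hat y}\mathcal L(y_{k+1},f_k(\phi_k,\vartheta)),\qquad g_k(\vartheta)\in\partial_\vartheta f_k(\phi_k,\vartheta).
$$
For $\mathcal F_k$-measurable $\vartheta$, let
$$
\psi_k(\vartheta)=\mathbb E[\ell_{k+1}(\vartheta)\mid\mathcal F_k],\qquad w_{k+1}(\vartheta)=\ell_{k+1}(\vartheta)-\psi_k(\vartheta).
$$
We omit the argument when it is the current estimate $\hat\theta_k$.

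By *linear regression* we mean $y_{k+1}=\phi_k^{\mathrm T}\theta_k+\varepsilon_{k+1}$, with $f_k=\phi_k^{\mathrm T}\vartheta$ and $\mathcal L=(y-\hat y)^2/2$.

### B. The Adam algorithm

Let $D\subset\mathbb R^d$ be compact and convex. The projection $\Pi_Q$ onto $D$ in the norm $\|\cdot\|_Q$ is nonexpansive in that norm. Fix $\alpha>0$, $\beta_1,\beta_2\in[0,1)$ and an offset $c_0>0$. Starting from an $\mathcal F_0$-measurable $\hat\theta_0\in D$, with $m_0=v_0=0$ and $Q_0=c_0I$, compute
$$
\begin{aligned}
\xi_{k+1}&=\ell_{k+1}g_k,\\
m_{k+1}&=\beta_1m_k+\delta_1\xi_{k+1},\\
v_{k+1}&=\beta_2v_k+\delta_2\,\xi_{k+1}\odot\xi_{k+1},\\
s_{k+1}&=\sqrt{v_{k+1}}+c_0\mathbf 1,\qquad Q_{k+1}=\operatorname{diag}(s_{k+1}),\\
\hat\theta_{k+1}&=\Pi_{Q_{k+1}}\big(\hat\theta_k-\alpha Q_{k+1}^{-1}m_{k+1}\big).
\end{aligned}
$$
This is Algorithm 1 of [12], unchanged. The tracking error is $\tilde\theta_k=\theta_k-\hat\theta_k$.

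## III. The main results

### A. Parameter tracking

**Assumption 1 (Parameters).** For all $k$, $\theta_k\in D$ and $\mathbb E\|\Delta_{k+1}\|^2\le C_\Delta^2$. Every point of $D$ has norm at most $L$.

**Assumption 2 (Gradients and noise).** There are positive constants $M_g,M_\ell,\mu,L_\psi,L_g$ and a constant $C_w\ge0$ such that the following hold a.s., for all $k$ and all $\mathcal F_k$-measurable $\vartheta,\vartheta'\in D$.

(i) $\|g_k(\vartheta)\|\le M_g$, and
$$
\mathbb E[\ell_{k+1}(\vartheta)^2\mid\mathcal F_k]\le M_\ell^2,\qquad \mathbb Ew_{k+1}(\vartheta)^2\le C_w^2,\qquad \mathbb Ew_{k+1}(\vartheta)^4\le4M_\ell^2C_w^2.
$$

(ii) $\psi_k(\vartheta)g_k(\vartheta)^{\mathrm T}(\vartheta-\theta_k)\ge\mu\big(g_k(\vartheta)^{\mathrm T}(\vartheta-\theta_k)\big)^2$.

(iii) $|\psi_k(\vartheta)|\le L_\psi\|\vartheta-\theta_k\|$ and $\|g_k(\vartheta)-g_k(\vartheta')\|\le L_g\|\vartheta-\vartheta'\|$.

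**Assumption 3 (Conditional excitation).** For some $\gamma>0$ and some integer $h\ge1$,
$$
\mathbb E\Big[\sum_{i=jh+1}^{(j+1)h}g_i(\vartheta)g_i(\vartheta)^{\mathrm T}\,\Big|\,\mathcal F_{jh}\Big]\succeq\gamma I\quad\text{a.s.},\qquad j\ge0,\ \vartheta\in D.
$$

**Remark 1.** These are the assumptions of [12, Theorem 1], with condition (i) weakened. We state the noise bounds for $\mathcal F_k$-measurable arguments because both papers apply them at $\hat\theta_k$. In [12] it is assumed that $|\ell_{k+1}(\vartheta)|\le M_\ell$ a.s. This gives $|w_{k+1}(\vartheta)|\le2M_\ell$ and hence (i), but it excludes linear regression with Gaussian noise. Condition (i) covers linear regression with bounded regressors and any centered i.i.d. noise that is independent of the past and has a finite fourth moment.

Define
$$
\begin{gathered}
M=M_\ell M_g,\quad \Lambda=L_\psi M_g,\quad H=M_g+2LL_g,\quad K=c_0+2M,\\
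N=1+\frac{8dM^2}{c_0^2},\quad \nu=\frac{\mu\gamma}{8h},\quad \Gamma=6\mu h^2H^2,\quad \kappa=\frac{\nu}{4K},\\
c_1=\min\Big\{1,\ \frac{c_0}{16\Gamma},\ \frac{c_0\nu}{42\Lambda^2}\Big\},\qquad c_2=\frac{\kappa}{4N}.
\end{gathered}
$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let*
$$
\alpha\le c_1(1-\beta_1),\qquad 1-\beta_2\le c_2\alpha.\tag{2}
$$
*Then, for every $k\ge0$,*
$$
\mathbb E\|\tilde\theta_k\|^2=O\Big(\alpha C_w^2+\frac{C_\Delta^2}{\alpha^2}\Big)+O\Big(\big(1-\tfrac{\kappa\alpha}{4}\big)^k\,\mathbb E\|\tilde\theta_0\|^2\Big).\tag{3}
$$

**Remark 2.** Theorem 1 implies (1) on the admissible range of [12]. For small $\alpha$, that range lies inside (2), and $\min\{4L^2,C_\Delta^2/\alpha^2\}\le2LC_\Delta/\alpha$. For $\alpha$ bounded away from zero, (1) follows from $\|\tilde\theta_k\|\le2L$.

Unlike (1), the bound (3) has no residual term when $C_w=C_\Delta=0$, so Adam then converges exponentially to the true parameter. If $C_\Delta>0$ is small enough that $\alpha=(C_\Delta/C_w)^{2/3}\le c_1\delta_1$, this stepsize and any $\delta_2\le c_2\alpha$ give
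$$
\limsup_{k\to\infty}\mathbb E\|\tilde\theta_k\|^2=O\big((C_w^2C_\Delta)^{2/3}\big).\tag{4}
$$
By comparison, the expression in (1) is always at least $2C_wC_\Delta^{1/2}$.

No estimator improves on (4). The rate is the classical one for estimating a Lipschitz signal [16]. We record the lower bound to show that it holds within the bounded-noise class of [12].

**Proposition 1.** *Let $0<C_\Delta\le C_w\le1$. Consider scalar linear regression with $\phi_k=1$ and $D=[-1,1]$, where the variables $\varepsilon_k/C_w$ are i.i.d. with density $\cos^2(\pi t/2)$ on $[-1,1]$. For every $k$ and every estimator based on $y_1,\dots,y_k$, some deterministic parameter path satisfying Assumption 1 has*
$$
\mathbb E|\theta_k-\hat\theta_k|^2\ge(C_w^2C_\Delta)^{2/3}/24.
$$

We next show that both inequalities in (2) are needed.

**Theorem 2.** *Fix $c_0>0$, and consider linear regression with $\theta_k\equiv0$ and $\varepsilon_k\equiv0$.*

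*(i) Let $R>0$, $D=[-R,R]^3$ and $\alpha\le10^{-7}R\min\{\delta_1,\delta_2\}$. There is a periodic regressor sequence such that, for every $\hat\theta_0\in[0.995R,R]^3$,*
$$
\hat\theta_k\in[0.99R,R]^3\quad\text{for all }k.
$$

*(ii) Let $0<\rho\le1$, $D=[-1,1]$ and $\rho\delta_1\le\alpha\le1$. For every deterministic $\hat\theta_0\ne0$, there is a deterministic regressor sequence such that $|\hat\theta_k|\ge10^{-5}\rho$ infinitely often.*

*In both cases $\phi_k$ and $\ell_{k+1}$ are bounded and Assumptions 1–3 hold. All the constants involved depend only on $(c_0,R)$ in (i) and on $(c_0,\rho)$ in (ii).*

A *class* $\mathcal C$ consists of all systems and initial estimates that satisfy Assumptions 1–3 with a given set $D$ and given constants. Its worst-case error is
$$
\mathcal E_{\mathcal C}(\alpha,\beta_1,\beta_2)=\limsup_{k\to\infty}\ \sup_{\mathcal C}\ \mathbb E\|\tilde\theta_k\|^2.
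$$

**Corollary 1.** *Fix $c_0>0$ and a sequence of hyperparameters in $(0,1]\times[0,1)^2$. Along this sequence, $\mathcal E_{\mathcal C}\to0$ for every class with $C_\Delta=0$ if and only if*
$$
\frac{1-\beta_2}{\alpha}\to0\qquad\text{and}\qquad\frac{\alpha}{1-\beta_1}\to0.
$$

**Remark 3.** In the example of [2], the gradient bound grows as $\beta_2\to1$. In Theorem 2(i), the gradient bound and the excitation constants stay fixed, and all the losses share a minimizer. Only the period of the data depends on $(\beta_1,\beta_2)$. Thus, under CE, there is no safe threshold for $\beta_2$ that is independent of $\alpha$. This is consistent with [4], where the threshold depends on the number of summands.

The example switches its regressors slowly enough that Adam imitates sign descent. Sign descent is already known to fail on least-squares problems [15].

### B. Prediction performance

Without excitation, we use the prediction assumption of [12].

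**Assumption 4.** There are positive constants $M_\psi,M_g,\kappa_0$, a constant $C_w\ge0$ and $p\in[1,2]$ such that, for all $k$ and all $\mathcal F_k$-measurable $\vartheta\in D$, a.s.,
$$
\begin{gathered}
|\psi_k(\vartheta)|\le M_\psi,\qquad\|g_k(\vartheta)\|\le M_g,\qquad\mathbb Ew_{k+1}(\vartheta)^2\le C_w^2,\\
\psi_k(\vartheta)g_k(\vartheta)^{\mathrm T}(\vartheta-\theta_k)\ge\kappa_0\,\mathcal L\big(f_k(\phi_k,\theta_k),f_k(\phi_k,\vartheta)\big)^{2/p}.
\end{gathered}
$$

Write $\mathcal L_k=\mathcal L(f_k(\phi_k,\theta_k),f_k(\phi_k,\hat\theta_k))$.

**Theorem 3.** *Under Assumptions 1 and 4, for all $\alpha>0$, $\beta_1,\beta_2\in[0,1)$ and $n\ge1$,*
$$
\frac1n\sum_{k=0}^{n-1}\mathbb E\mathcal L_k=O\Big(\Big[\frac{\alpha}{\delta_1}+\alpha C_w^2+\frac{(1+C_w)(\delta_2+C_\Delta+1/n)}{\alpha}\Big]^{p/2}\Big).
$$

**Remark 4.** Theorem 2 of [12] requires $\alpha^2+\beta_1^2<\sqrt{\beta_2}$. Its bracket contains $\beta_1^2\delta_1/\alpha$, $\sqrt{\delta_2}/(\alpha\delta_1)$ and $C_\Delta/(\alpha\delta_1)$. Here the first of these terms is absent, and the other two become $\delta_2/\alpha$ and $C_\Delta/\alpha$.

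## IV. Proofs of the main theorems

Put $\sigma=M_gC_w$ and
$$
x_k=\hat\theta_k-\theta_k,\quad \bar x_k=\hat\theta_{k+1}-\theta_k,\quad q_k=\frac{\alpha\beta_1}{\delta_1}m_k,\quad z_k=x_k-\frac{1+\beta_1^2}{c_0}q_k.
$$
For $Q\succeq c_0I$, define
$$
\begin{aligned}
W(x,q,Q)&=\|x\|_Q^2-2q^{\mathrm T}x+\frac2{c_0}\|q\|^2\\
&=x^{\mathrm T}(Q-c_0I)x+c_0\Big\|x-\frac q{c_0}\Big\|^2+\frac{\|q\|^2}{c_0}.
\end{aligned}
$$
These two expressions give, for $0\le t\le2$,
$$
\|q\|^2\le c_0W,\qquad c_0\Big\|x-\frac{tq}{c_0}\Big\|^2\le2W,\qquad W\le(\|Q\|+c_0)\|x\|^2+\frac3{c_0}\|q\|^2.\tag{5}
$$
Let $W_k=W(x_k,q_k,Q_k)$ and $\bar W_k=W(\bar x_k,q_{k+1},Q_{k+1})$. Since $x_{k+1}=\bar x_k-\Delta_{k+1}$,
$$
W_{k+1}\le\bar W_k+\big[\|Q_{k+1}\|(2\|\bar x_k\|+\|\Delta_{k+1}\|)+2\|q_{k+1}\|\big]\|\Delta_{k+1}\|.\tag{6}
$$

The matrix $Q_k$ can grow by order $\sqrt{\delta_2}$ in one step, but only in coordinates where $v_k$ is small. We offset this growth with the weight
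$$
\omega_k=\exp\Big(-\frac2{c_0}\sum_{i=1}^d\min\{r_{k,i},\tau\}\Big),\qquad r_{k,i}=\sqrt{v_{k,i}},\quad\tau=\frac{c_0}{4d}.
$$
It satisfies $1/2\le\omega_k\le1$. Our Lyapunov function is $U_k=\omega_kW_k$, and we put $\bar U_k=\omega_{k+1}\bar W_k$.

Measuring the error in the $Q_k$-norm jointly with the momentum follows [12]. The cross term in $W$ is a form of the momentum telescoping of Alacaoglu et al. [13]. The weight plays a role similar to that of an average dwell-time bound for switched systems [14].

**Lemma 1.** *Along every trajectory,*
$$
\|\hat\theta_{k+1}-\hat\theta_k\|\le\frac{\delta_1}{c_0}\|q_k+\alpha\xi_{k+1}\|,\tag{7}
$$
$$
\bar W_k\le W(x_k,q_k,Q_{k+1})-\frac{\delta_1}{c_0}\|q_k\|^2-2\alpha\xi_{k+1}^{\mathrm T}z_k+\frac{2\alpha^2}{c_0}\|\xi_{k+1}\|^2.\tag{8}
$$

*Proof.* Let $\bar q=q_k+\alpha\xi_{k+1}$, so that $\alpha m_{k+1}=\delta_1\bar q$ and $q_{k+1}=\beta_1\bar q$. Nonexpansiveness relative to $\hat\theta_k\in D$ gives (7). Relative to $\theta_k\in D$, it gives
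$$
\|\bar x_k\|_{Q_{k+1}}^2\le\|x_k\|_{Q_{k+1}}^2-2\delta_1\bar q^{\mathrm T}x_k+\delta_1^2\|\bar q\|^2/c_0.
$$
By (7),
$$
-2q_{k+1}^{\mathrm T}\bar x_k\le-2\beta_1\bar q^{\mathrm T}x_k+2\beta_1\delta_1\|\bar q\|^2/c_0.
$$
Since $\delta_1^2+2\beta_1\delta_1+2\beta_1^2=1+\beta_1^2$, we obtain
$$
\bar W_k\le\|x_k\|_{Q_{k+1}}^2-2\bar q^{\mathrm T}x_k+(1+\beta_1^2)\|\bar q\|^2/c_0.
$$
Expanding $\bar q$ and using $1-\beta_1^2\ge\delta_1$ gives (8). ∎

**Lemma 2.** *Let $\chi_k=\delta_2(1+8d\|\xi_{k+1}\|^2/c_0^2)$. Along every trajectory,*
$$
\omega_{k+1}W(x_k,q_k,Q_{k+1})\le(1+\chi_k)U_k,\qquad(\omega_{k+1}-\omega_k)^2\le\chi_k/2.
$$

*Proof.* Fix a coordinate $i$. Write $r=r_{k,i}$, $r'=r_{k+1,i}$, $a=\min\{r,\tau\}$ and $a'=\min\{r',\tau\}$. We have $r'\ge\beta_2r$ and $r'^2-r^2\le\delta_2\xi_{k+1,i}^2$. Hence
$$
-\delta_2\tau\le a'-a\le\sqrt{\delta_2}\,|\xi_{k+1,i}|.\tag{9}
$$
Moreover,
$$
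(r'-r)_+\le a'-a+\delta_2\tau+\frac{\delta_2\xi_{k+1,i}^2}{2\tau}.
$$
For $r'\le r$, this holds because the right side is nonnegative. For $r'>r$, it follows from
$$
(r'-r)-(a'-a)=\max\{r',\tau\}-\max\{r,\tau\}\le\frac{r'^2-r^2}{2\tau}.
$$

Let $J_k=\sum_i(r_{k+1,i}-r_{k,i})_+$. Summing over $i$ gives $2J_k/c_0\le A+B$, where
$$
A=\log\frac{\omega_k}{\omega_{k+1}}+\frac{\delta_2}2,\qquad B=\frac{4d\delta_2}{c_0^2}\|\xi_{k+1}\|^2.
$$
By (5),
$$
W(x_k,q_k,Q_{k+1})\le W_k+J_k\|x_k\|^2\le(1+A+B)W_k.\tag{10}
$$
The first claim now follows from
$$
\omega_{k+1}(1+A+B)\le\omega_{k+1}(e^A+B)\le\omega_k(e^{\delta_2/2}+2B)\le\omega_k(1+\chi_k).
$$
The function $e^{-t}$ is 1-Lipschitz for $t\ge0$. Thus (9) and Cauchy–Schwarz give
$$
(\omega_{k+1}-\omega_k)^2\le\frac{4d}{c_0^2}\big(\delta_2\|\xi_{k+1}\|^2+d\delta_2^2\tau^2\big)=B+\frac{\delta_2^2}4\le\frac{\chi_k}2.\qquad∎
$$

**Lemma 3.** *Under Assumptions 1 and 2,*
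$$
\begin{aligned}
\mathbb E\bar U_k\le{}&(1+2N\delta_2)\mathbb EU_k-\frac{\delta_1}{4c_0}\mathbb E\|q_k\|^2-\alpha\mu\,\mathbb E(g_k^{\mathrm T}x_k)^2\\
&+\frac{20\alpha^2\Lambda^2}{c_0\delta_1}\mathbb E\|x_k\|^2+\frac{4\alpha^2\sigma^2}{c_0}.
\end{aligned}\tag{11}
$$

*Proof.* Multiply (8) by $\omega_{k+1}$. In the term linear in $\xi_{k+1}$, replace $\omega_{k+1}$ by the $\mathcal F_k$-measurable $\omega_k$. By Young's inequality, (5) and Lemma 2, the error is at most
$$
\frac{2\alpha^2}{c_0}\|\xi_{k+1}\|^2+\frac{c_0}2(\omega_{k+1}-\omega_k)^2\|z_k\|^2\le\frac{2\alpha^2}{c_0}\|\xi_{k+1}\|^2+\chi_kU_k.
$$
Therefore
$$
\bar U_k\le(1+2\chi_k)U_k-\frac{\delta_1}{2c_0}\|q_k\|^2-2\alpha\omega_k\xi_{k+1}^{\mathrm T}z_k+\frac{4\alpha^2}{c_0}\|\xi_{k+1}\|^2.
$$
Assumption 2 gives $\mathbb E[\chi_k\mid\mathcal F_k]\le N\delta_2$ and
$$
\mathbb E\|\xi_{k+1}\|^2\le\Lambda^2\mathbb E\|x_k\|^2+\sigma^2.\tag{12}
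$$
Also $\mathbb E[\xi_{k+1}\mid\mathcal F_k]=\psi_kg_k$, and
$$
\begin{aligned}
-2\alpha\omega_k\psi_kg_k^{\mathrm T}z_k&\le-\alpha\mu(g_k^{\mathrm T}x_k)^2+\frac{4\alpha\Lambda}{c_0}\|x_k\|\|q_k\|\\
&\le-\alpha\mu(g_k^{\mathrm T}x_k)^2+\frac{\delta_1}{4c_0}\|q_k\|^2+\frac{16\alpha^2\Lambda^2}{c_0\delta_1}\|x_k\|^2.
\end{aligned}
$$
Taking expectations proves (11). ∎

**Lemma 4.** *Under Assumptions 1–3, every window $\mathcal I_n=\{n,\dots,n+2h-1\}$ satisfies*
$$
\mu\sum_{k\in\mathcal I_n}\mathbb E(g_k^{\mathrm T}x_k)^2\ge\sum_{k\in\mathcal I_n}\Big[\nu\,\mathbb E\|x_k\|^2-\Gamma\big(\mathbb E\|\hat\theta_{k+1}-\hat\theta_k\|^2+C_\Delta^2\big)\Big].
$$

*Proof.* Put
$$
X=\sum_{k\in\mathcal I_n}\mathbb E(g_k^{\mathrm T}x_k)^2,\qquad S=\sum_{k\in\mathcal I_n}\big(\|\hat\theta_{k+1}-\hat\theta_k\|+\|\Delta_{k+1}\|\big).
$$
The window contains $\{t,\dots,t+h\}$ for some multiple $t$ of $h$. Assumption 3 holds for finitely valued $\mathcal F_t$-measurable arguments. By approximation and the Lipschitz continuity of $g_i$, it therefore holds at $\hat\theta_t$.

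For $t<i\le t+h$,
$$
|g_i(\hat\theta_t)^{\mathrm T}x_t-g_i^{\mathrm T}x_i|\le2LL_g\|\hat\theta_t-\hat\theta_i\|+M_g\|x_t-x_i\|\le HS.
$$
Thus $\gamma\mathbb E\|x_t\|^2\le2X+2hH^2\mathbb ES^2$. Since $\|x_k\|\le\|x_t\|+S$ on the window and $\gamma\le hM_g^2\le hH^2$,
$$
\gamma\mathbb E\|x_k\|^2\le4X+6hH^2\mathbb ES^2,\qquad k\in\mathcal I_n.
$$
Average over $k$, and apply Cauchy–Schwarz to the $4h$ summands of $S$. ∎

**Lemma 5.** *Under Assumption 2(i), $\|Q_k\|\le K+Z_k$, where $Z_k\ge0$, $\mathbb EZ_k\le2\delta_2\sigma^2/M$ and $\mathbb EZ_k^2\le\delta_2\sigma^2$.*

*Proof.* Let
$$
\zeta_k=\frac{\delta_2}{M_\ell^2}\sum_{i=1}^k\beta_2^{k-i}\big(w_i^2-\mathbb E[w_i^2\mid\mathcal F_{i-1}]\big).
$$
Orthogonality of martingale differences and $\delta_2^2/(1-\beta_2^2)\le\delta_2$ give $\mathbb E\zeta_k^2\le4\delta_2C_w^2/M_\ell^2$.

Since $\psi_{i-1}^2+\mathbb E[w_i^2\mid\mathcal F_{i-1}]\le M_\ell^2$,
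$$
\ell_i^2\le2\psi_{i-1}^2+2w_i^2\le2M_\ell^2+2\big(w_i^2-\mathbb E[w_i^2\mid\mathcal F_{i-1}]\big).
$$
Consequently
$$
\|Q_k\|-c_0\le M\sqrt{2(1+\zeta_k)}\le M(3+\zeta_k)/2.
$$
Take $Z_k=M(\zeta_k-1)_+/2$ and use $(\zeta-1)_+\le\min\{|\zeta|,\zeta^2\}$. ∎

***Proof of Theorem 1.*** Put $b=\alpha^2C_w^2+C_\Delta^2/\alpha$ and $Y_n=\sum_{k\in\mathcal I_n}\mathbb EU_k$. Condition (2), together with $\kappa\le\nu/(4c_0)$ and $\nu\le\Gamma/48$, gives
$$
\alpha\Gamma\le\frac{c_0}{16},\qquad\frac{21\alpha\Lambda^2}{c_0\delta_1}\le\frac\nu2,\qquad3\kappa\alpha\le\frac{\delta_1}8,\qquad2N\delta_2\le\frac{\kappa\alpha}2.\tag{13}
$$

*Step 1: contraction before the parameter moves.* By (7), (12) and (13),
$$
\alpha\Gamma\,\mathbb E\|\hat\theta_{k+1}-\hat\theta_k\|^2\le\frac{\delta_1}{8c_0}\mathbb E\|q_k\|^2+\frac{\alpha^2}{c_0}\big(\Lambda^2\mathbb E\|x_k\|^2+\sigma^2\big).
$$
Sum (11) over $\mathcal I_n$, and apply Lemma 4, this estimate and (13). We obtain
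$$
\sum_{k\in\mathcal I_n}\mathbb E\bar U_k\le\Big(1+\frac{\kappa\alpha}2\Big)Y_n-\sum_{k\in\mathcal I_n}\Big[\frac{\alpha\nu}2\mathbb E\|x_k\|^2+\frac{\delta_1}{8c_0}\mathbb E\|q_k\|^2\Big]+O(b).
$$
By (5) and Lemma 5,
$$
U_k\le2K\|x_k\|^2+3\|q_k\|^2/c_0+4L^2Z_k.
$$
Each bracket is therefore at least $\kappa\alpha\,\mathbb EU_k-4L^2\kappa\alpha\,\mathbb EZ_k$. Since $\delta_2\le c_2\alpha$, we have $\alpha\mathbb EZ_k=O(b)$. Hence
$$
\sum_{k\in\mathcal I_n}\mathbb E\bar U_k\le\Big(1-\frac{\kappa\alpha}2\Big)Y_n+O(b).\tag{14}
$$

*Step 2: parameter drift.* By (5) and $\bar W_k\le2\bar U_k$,
$$
K\|\bar x_k\|+\|q_{k+1}\|\le4K\sqrt{\bar U_k/c_0}.
$$
Since $\|\bar x_k\|,\|\Delta_{k+1}\|\le2L$, (6) and Lemma 5 give
$$
U_{k+1}\le\bar U_k+8K\sqrt{\bar U_k/c_0}\,\|\Delta_{k+1}\|+K\|\Delta_{k+1}\|^2+6LZ_{k+1}\|\Delta_{k+1}\|.
$$
The second term is at most $\frac{\kappa\alpha}4\bar U_k+\frac{64K^2}{c_0\kappa\alpha}\|\Delta_{k+1}\|^2$. The last term has expectation at most
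$$
6L\sqrt{\delta_2}\,\sigma C_\Delta\le3L\big(\alpha\delta_2\sigma^2+C_\Delta^2/\alpha\big)=O(b).
$$
Thus
$$
\mathbb EU_{k+1}\le\Big(1+\frac{\kappa\alpha}4\Big)\mathbb E\bar U_k+O(b).\tag{15}
$$

*Step 3: iteration.* Summing (15) over $\mathcal I_n$ and using (14) yields
$$
Y_{n+1}\le\Big(1-\frac{\kappa\alpha}4\Big)Y_n+O(b).
$$
Hence $Y_n\le(1-\kappa\alpha/4)^nY_0+O(b/\alpha)$.

By (5), $\|x_k\|^2\le4U_k/c_0$. Together with (11) and (15), this gives $\mathbb EU_{k+1}=O(\mathbb EU_k+b)$. Since $U_0=c_0\|x_0\|^2$, it follows that $Y_0=O(\mathbb E\|x_0\|^2+b)$. Finally, $\mathbb E\|x_n\|^2\le4Y_n/c_0$, which proves (3). ∎

***Proof of Proposition 1.*** We use Le Cam's two-point method [16]. The model satisfies Assumptions 2 and 3 with $|\ell_{k+1}|\le3$ and $M_g=\mu=L_\psi=L_g=h=\gamma=1$. Let
$$
n=\big\lceil(C_w/(2\pi C_\Delta))^{2/3}\big\rceil,\qquad\theta_i^\pm=\pm C_\Delta\min\{(i-k+n)_+,n\}.
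$$
Both paths lie in $D$, because either $n=1$ or $nC_\Delta\le2(2\pi)^{-2/3}<1$.

The square root of the density $\cos^2(\pi t/2)$, extended by zero, is absolutely continuous, and its derivative has $L^2$-norm $\pi/2$. A shift by $t$ therefore has squared Hellinger distance at most $\pi^2t^2/4$. Here the squared distance between densities $f,f'$ is $\int(\sqrt f-\sqrt{f'})^2$, which is subadditive over products.

The two laws of $(y_1,\dots,y_k)$ thus have squared distance at most
$$
\frac{\pi^2C_\Delta^2}{C_w^2}\sum_{j<n}j^2\le\frac{\pi^2C_\Delta^2}{C_w^2}(n-1)^3\le\frac14.
$$
Their total variation distance is at most $1/2$. Since $(t-nC_\Delta)^2+(t+nC_\Delta)^2\ge2(nC_\Delta)^2$ for every $t$, the two risks sum to at least $(nC_\Delta)^2$. The claim follows from $2(2\pi)^{4/3}<24$. ∎

***Proof of Theorem 2(i).*** Index the coordinates by $0,1,2$. Put
$$
u_j=4e_j-\mathbf 1,\qquad B=100c_0,\qquad\eta=0.01,\qquad T=\lceil7/\min\{\delta_1,\delta_2\}\rceil.
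$$
Divide time into phases of length $3001T$, whose types cycle through $j=0,1,2$. During a phase of type $j$, set
$$
\phi_k=\sqrt{B/R}\,\big(u_j+\eta e_{k\bmod3}\big).
$$

*The assumptions.* Any six consecutive times include three consecutive times in one phase. Up to order and the factor $\sqrt{B/R}$, the regressors at those times are the columns of $u_j\mathbf 1^{\mathrm T}+\eta I$. This matrix has determinant $\eta^2(1+\eta)\ne0$. So Assumption 3 holds with $h=6$ and $\gamma$ an absolute multiple of $c_0/R$.

The other assumptions hold with $L=\sqrt3R$, $M_g=L_\psi=4\sqrt{B/R}$, $M_\ell=M_gL$ and $\mu=L_g=1$.

*The updates.* Suppose inductively that $\hat\theta_0,\dots,\hat\theta_n\in[0.99R,R]^3$. For $k\le n$ in a phase of type $j$,
$$
(u_j+\eta e_{k\bmod3})^{\mathrm T}\hat\theta_k/R\in[0.97,1.03].
$$
Since $\xi_{k+1}=\phi_k\phi_k^{\mathrm T}\hat\theta_k$, every coordinate $i$ satisfies
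$$
\frac{\xi_{k+1,i}}{Bu_{j,i}}\in[0.95,1.05].
$$
In particular, $|m_{k+1,i}|\le4B$ and $v_{k+1,i}\le16B^2$ for all $k\le n$.

After the first $T$ steps of a phase, the moments inherited from earlier phases have weight at most $e^{-7}<10^{-3}$. From then until the end of the phase,
$$
\frac{m_{k+1,i}}{Bu_{j,i}}\in[0.94,1.06],\qquad\frac{s_{k+1,i}}{B|u_{j,i}|}\in[0.94,1.07].
$$
It follows that $m_{k+1,i}/s_{k+1,i}\le b_{k,i}$ for $k\le n$, where
$$
b_{k,i}=\begin{cases}400&\text{in the first }T\text{ steps of any phase},\\1.2&\text{in the rest of a phase of type }i,\\-0.8&\text{in the rest of any other phase}.\end{cases}
$$
Over one period, this sequence sums to $1200T+3000T(1.2-1.6)=0$, and its positive terms sum to $4800T$. Its sum over any interval is therefore at most $4800T$.

*The induction.* Projection onto a box in a diagonal norm is coordinatewise clipping. Hence
$$
R-\hat\theta_{k+1,i}\le\big(R-\hat\theta_{k,i}+\alpha b_{k,i}\big)_+.
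$$
Iterating, and using $\alpha T\le8\cdot10^{-7}R$, gives
$$
R-\hat\theta_{n+1,i}\le0.005R+4800\alpha T<0.01R.
$$
This closes the induction. ∎

***Proof of Theorem 2(ii).*** We choose $\phi_k^2\in\{P_0,P_1\}$, where $P_0=c_0/2$ and $P_1=10^5c_0/\rho$. Every such sequence satisfies the assumptions with $h=\mu=L=L_g=1$, $\gamma=P_0$ and $M_g=M_\ell=L_\psi=\sqrt{P_1}$. Here $x_k=\hat\theta_k$ and
$$
m_{k+1}=\beta_1m_k+\delta_1\phi_k^2x_k.
$$

Put $r=c_0/P_1=10^{-5}\rho$ and $a=\alpha/c_0$. It suffices to show that, from any state with $x\ne0$, some finite input sequence gives $|x|\ge r$ at a later time. Such sequences can then be concatenated.

Suppose instead that every continuation from some such state keeps $|x|<r$. The projection is then inactive, and $|\xi|\le c_0$ after the first step. Apply $P_0$ for at least one step, and until $v\le4c_0^2$. From then on, under all inputs,
$$
x_{k+1}=x_k-a_{k+1}m_{k+1},\qquad a_{k+1}=\alpha/s_{k+1}\in[a/3,a].\tag{16}
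$$

While $P_0$ is applied, the pair $(x_k,\beta_1m_k)$ cannot become zero. If $\beta_1>0$, then $x_{k+1}=m_{k+1}=0$ forces $x_k=m_k=0$. If $\beta_1=0$, each step multiplies $x_k$ by at least $1-aP_0\ge1/2$. After at most one further step, we therefore have $x\ne0$ with (16) in force.

We show that $|x|$ can always be doubled from such a state. Repeating this contradicts $|x|<r$. By symmetry, assume $x>0$.

*Waiting.* Apply $P_0$ as long as $\beta_1m+\delta_1P_0x<0$. During this time $x$ increases, so the gradients are bounded below by a positive number and the wait is finite. Reset the time to $0$. Then $x_0$ is at least the previous value of $x$, and $\beta_1m_0+\delta_1P_0x_0\ge0$.

*Accelerating.* Consider applying $P_1$ until the first time $n$ with $x_n\le x_0/2$. We have $m_1\ge\delta_1(P_1-P_0)x_0\ge\delta_1P_1x_0/2$. By induction,
$$
m_j\ge(1-\beta_1^j)P_1x_0/2,\qquad1\le j\le n.
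$$
So $x_j$ decreases and $n$ is finite. Let $j_*$ maximize $m_j$ over $1\le j\le n$, and put $V=am_{j_*}/x_0$. The distance travelled and the lower bound on $m_n$ give
$$
V\ge\frac1{2n},\qquad V\ge\frac{aP_1}4\min\{1,n\delta_1\}.
$$
If $n\delta_1<1$, multiply these inequalities. Otherwise, square the second and use $aP_1\ge10^5\delta_1$. In both cases $V^2\ge aP_1\delta_1/8$, and hence
$$
\frac{\delta_1}V\le0.01,\qquad\frac{a\delta_1P_0}{V^2}\le\frac{8P_0}{P_1}\le4\cdot10^{-5}.\tag{17}
$$

*Coasting.* Apply $P_1$ only for the first $j_*$ steps, and $P_0$ afterwards. Suppose $|x_j|<2x_0$ for all $j\ge j_*$. For integers $0\le t\le18/V$, (17) gives
$$
m_{j_*+t}\ge(1-t\delta_1)m_{j_*}-2t\delta_1P_0x_0\ge m_{j_*}\Big(1-\frac{18\delta_1}V-\frac{36a\delta_1P_0}{V^2}\Big)\ge\frac{m_{j_*}}2.
$$
There are more than $18/V$ such indices. By (16), each corresponding step lowers $x$ by at least $Vx_0/6$. Starting from $x_{j_*-1}\le x_0$, the iterate therefore falls below $-2x_0$, contrary to the supposition. Thus $|x|$ reaches $2x_0$, as required. ∎

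***Proof of Corollary 1.*** If both ratios tend to zero, then $\alpha\to0$ and (2) eventually holds for any given class. Theorem 1 gives $\mathcal E_{\mathcal C}=O(\alpha C_w^2)\to0$.

If $\alpha/\delta_1\not\to0$, then $\alpha\ge\rho\delta_1$ along a subsequence, for some $\rho\in(0,1]$. Theorem 2(ii) gives a single class with $\mathcal E_{\mathcal C}\ge10^{-10}\rho^2$ along that subsequence.

If $\alpha/\delta_1\to0$ but $\delta_2/\alpha\not\to0$, then $\alpha/\min\{\delta_1,\delta_2\}$ is bounded along a subsequence. For a fixed large $R$, Theorem 2(i) gives a single class with $\mathcal E_{\mathcal C}\ge R^2$ along it. ∎

***Proof of Theorem 3.*** Assumption 4 gives $\mathcal L_k^{2/p}\le2LM_\psi M_g/\kappa_0$, which settles the case $\alpha>\delta_1$.

Let $\alpha\le\delta_1$ and $M_0^2=M_g^2(M_\psi^2+C_w^2)$. Then $\mathbb E\|\xi_k\|^2\le M_0^2$. By convexity, $\mathbb E\|q_k\|^2$ and $\mathbb E\sum_iv_{k,i}$ are also at most $M_0^2$.

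The inequalities (6), (8) and (10) hold pathwise and do not use Assumptions 2 or 3. Moreover,
$$
-2\alpha\psi_kg_k^{\mathrm T}z_k-\frac{\delta_1}{c_0}\|q_k\|^2\le-2\alpha\kappa_0\mathcal L_k^{2/p}+\frac{4\alpha^2M_\psi^2M_g^2}{c_0\delta_1}.
$$
Combining these bounds, with Cauchy–Schwarz in (6), gives
$$
\mathbb EW_{k+1}\le\mathbb EW_k-2\alpha\kappa_0\mathbb E\mathcal L_k^{2/p}+4L^2\mathbb EJ_k+O\Big(\frac{\alpha^2}{\delta_1}+\alpha^2C_w^2+(1+C_w)C_\Delta\Big).
$$
We have $(r_{k+1,i}-r_{k,i})_+\le r_{k+1,i}-r_{k,i}+\delta_2r_{k,i}$ and $\mathbb E\sum_ir_{k,i}\le\sqrt d\,M_0$. Therefore
$$
\sum_{k<n}\mathbb EJ_k\le\sqrt d\,M_0(1+n\delta_2).
$$
Sum the recursion over $k<n$, use $W_n\ge0$ and $W_0\le4c_0L^2$, and divide by $2\alpha\kappa_0n$. Jensen's inequality for $t\mapsto t^{p/2}$ completes the proof. ∎

## V. Conclusion

Under conditional excitation, Adam tracks slowly drifting parameters at the minimax rate for any first-moment parameter, provided that $1-\beta_2\lesssim\alpha\lesssim1-\beta_1$. In terms of time scales, the first moment must adapt faster than the estimate, and the second moment more slowly. If either relation fails by a large enough factor, Adam can fail even without noise or drift.

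The two boundaries are determined here in order only. The constants are not optimized and, as in [12], they deteriorate as $c_0\to0$. Sharp constants, bounds uniform in $c_0$, and exponential tail bounds under conditional excitation are left for future work.
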